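\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Exchange Proof for Risk-Aware Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the guarantee of Zhou and Tokekar for the Sequential Greedy
Algorithm, which approximately maximizes the Conditional-Value-at-Risk (CVaR)
of a random submodular utility over a matroid. We give a short analysis that
follows one run of the greedy subroutine and uses one exchange argument. Its
only external ingredient is the Dvoretzky--Kiefer--Wolfowitz inequality. The
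guarantee as printed is false in two respects, as two small examples show, so
we prove it in corrected form. First, for the original algorithm, the additive
term holds with the optimal threshold in place of the returned one. The printed
inequality itself holds once the last step of the algorithm is adjusted, and
the same proof covers both versions. Second, the number of samples has to
depend on the risk level and on the size of the instance. The approximation
factor, the notion of curvature, the discretization error, and the expression
for the running time are unchanged.
\end{abstract}

\begin{IEEEkeywords}
conditional value at risk, submodular maximization, matroid exchange,
curvature.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A robot team often has to commit to a discrete decision before its value is
known. Two examples, both studied by Zhou and Tokekar~\cite{zt}, are:
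\begin{itemize}
\item \emph{Vehicle assignment:} Which vehicles should serve which requests
when travel times are random?
\item \emph{Sensor selection:} Which sites should be equipped when sensors
may fail?
\end{itemize}
In each case we pick an independent set $\cS$ of a matroid and receive a
utility $f(\cS,y)$ that is submodular in $\cS$ and depends on a random
scenario $y$. A cautious planner maximizes CVaR, the average utility over the
worst $\alpha$ fraction of scenarios. The Sequential Greedy Algorithm (SGA)
of~\cite{zt} approaches this task by running the greedy algorithm once for
each value of a utility threshold on a grid. The main result
of~\cite{zt}, its Theorem~1, bounds the quality of the output. Our aim is a
short and complete proof of that bound, with the corrections it requires.

\textbf{Related work}.
The threshold formulation of CVaR is due to Rockafellar and
Uryasev~\cite{ru}. Maehara~\cite{maehara} showed, under complexity
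assumptions, that submodular CVaR has no polynomial-time multiplicative
approximation. Ohsaka and Yoshida~\cite{oy} and Wilder~\cite{wilder} obtained
guarantees for portfolios of sets. SGA returns a single set and accepts an
additive loss. It first appeared in~\cite{ztconf}, where the loss is stated in
terms of an upper bound $\Gamma$ on the threshold. The journal
version~\cite{zt} replaces $\Gamma$ by the returned threshold and adds a
sampling error.

The analysis in~\cite{zt} has five lemmas. It also imports a derivative
formula from~\cite{ru}, sampling lemmas from~\cite{oy}, and the $1/(1+c)$
greedy bound of Conforti and Cornu\'ejols~\cite{cc}. Rajaraman and
Vaze~\cite{rv} prove a refinement of that bound by pairing greedy elements with
optimal ones and treating the common elements separately. In both papers $c$ is
the \emph{total} curvature, which involves infeasible sets. The curvature
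defined in~\cite{zt} involves only feasible sets and can be smaller. Liu,
Chong, and Pezeshki~\cite{lcp} call it \emph{partial} curvature, and obtain the
corresponding bound when the function has a suitable extension.

We instead turn an optimal basis into the greedy one by single swaps. This
device is well known. We use it in the form given by Sakaue~\cite{sakaue} for a
$1/2$-approximation; see also Feldman and Zenklusen~\cite{fz}. Matsuoka and
Ohsaka~\cite{mo} give curvature bounds in Sakaue's $k$-submodular setting. We
claim no novelty for the swaps or for combining them with curvature. What we
add is to record their total cost as a bounded \emph{linear} functional of the
objective. This connects the sampled objective, on which SGA is greedy, with
the true objective, whose curvature appears in the guarantee.

\textbf{Contributions}.
\begin{itemize}
\item We prove the corrected guarantee (Theorem~\ref{thm:main}) from one
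exchange lemma (Lemma~\ref{lem:exchange}). The proof uses no concavity, no
derivatives, and no earlier theorem about greedy algorithms or CVaR
estimation. It applies directly to the curvature defined in~\cite{zt}.
\item We show that the statement in~\cite{zt} fails if either of our two
corrections is omitted (Section~\ref{sec:cases}).
\end{itemize}

\textbf{Organization of rest of the paper}.
Section~\ref{sec:background} fixes notation and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:analysis} contains the algorithm, the
theorem, and the exchange lemma. Section~\ref{sec:cases} gives the two
counterexamples, and Section~\ref{sec:conclusion} concludes. The appendix
contains the proofs.

\section{Background and Preliminaries}\label{sec:background}
Sets are written in calligraphic letters, and $\cX$ is a finite ground set. For
$s\notin\cA$ we write $\cA+s=\cA\cup\{s\}$ and
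$g(s\mid\cA)=g(\cA+s)-g(\cA)$. We also write $(z)_+=\max\{z,0\}$.

\subsection{Background on set functions}
\noindent\textbf{Polymatroid function:}
We call $g:2^{\cX}\to\mathbb{R}$ a polymatroid function if it is normalized,
monotone, and submodular. That is, $g(\emptyset)=0$ and
$g(s\mid\cA)\ge g(s\mid\cA')\ge0$ whenever $\cA\subseteq\cA'$ and
$s\notin\cA'$. These conditions are preserved by averaging.

\vspace{3pt}\noindent\textbf{Matroid:}
A matroid is a nonempty family $\cI\subseteq2^{\cX}$ of \emph{feasible} sets
that is closed under taking subsets and allows augmentation: if
$\cA,\cB\in\cI$ and $|\cA|<|\cB|$, then $\cA+s\in\cI$ for some
$s\in\cB\setminus\cA$. The maximal feasible sets are the \emph{bases}. They
have a common size $r$.

\vspace{3pt}\noindent\textbf{Curvature:}
As in~\cite{zt}, the curvature of a polymatroid function $g$ over $\cI$ is the
least $c\in[0,1]$ such that
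\begin{equation}\label{eq:curv}
g(s\mid\cA)\ge(1-c)\,g(\{s\})
\end{equation}
whenever $s\notin\cA$ and $\cA+s\in\cI$. It is at most the total curvature, so
our bounds hold for that notion too.

\subsection{Greedy Algorithm}
For an ordered basis $\sigma=(s_1,\dots,s_r)$, let $\cG_j=\{s_1,\dots,s_j\}$
and $\cG_0=\emptyset$. We say that $\sigma$ is \emph{greedy for $g$} if each
$s_j$ maximizes $g(s\mid\cG_{j-1})$ over the elements $s\notin\cG_{j-1}$ with
$\cG_{j-1}+s\in\cI$. The greedy algorithm builds such a basis, breaking ties
arbitrarily.

\subsection{Risk measures}
Let $f(\cdot,y)$ be a polymatroid function for every $y$, with
$f(\cS,y)\le\Gamma$ for all $\cS\in\cI$. At risk level $\alpha\in(0,1]$, the
CVaR of $\cS$ is the maximum over $\tau\ge0$ of
\[
H(\cS,\tau)=\tau-\frac1\alpha\E\big[(\tau-f(\cS,y))_+\big].
\]
Put $g_\tau(\cS)=\E[\min\{f(\cS,y),\tau\}]$. Since
$(\tau-z)_+=\tau-\min\{z,\tau\}$,
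\begin{equation}\label{eq:identity}
g_\tau(\cS)=\alpha H(\cS,\tau)+(1-\alpha)\tau .
\end{equation}
We need one standard fact, versions of which appear in~\cite{maehara,zt}.

\begin{lemma}\label{lem:trunc}
If $g$ is a polymatroid function and $\tau\ge0$, then $\min\{g,\tau\}$ is a
polymatroid function.
\end{lemma}

\subsection{Sampling}
Let $F$ be the distribution function of a real random variable $Z$, and let
$\hat F$ be the empirical distribution function of $n_s$ independent copies.
The Dvoretzky--Kiefer--Wolfowitz inequality, with Massart's
constant~\cite{massart}, states that
$\Pr[\sup_z|\hat F(z)-F(z)|>x]\le2e^{-2n_sx^2}$ for all $x>0$.

Write $\hat\E$ for the sample mean. If $Z\in[0,\Gamma]$, then
$\E[\min\{Z,\tau\}]=\int_0^{\min\{\tau,\Gamma\}}(1-F(z))\,dz$, and likewise
for $\hat\E$ and $\hat F$. Hence for $\eta>0$, except with probability at most
$2e^{-2n_s\eta^2/\Gamma^2}$,
\begin{equation}\label{eq:dkw}
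\big|\hat\E[\min\{Z,\tau\}]-\E[\min\{Z,\tau\}]\big|\le\eta
\quad\forall\,\tau\ge0 .
\end{equation}
The case $\tau=\Gamma$ reads $|\hat\E[Z]-\E[Z]|\le\eta$.

\section{Problem Formulation}\label{sec:problem}
\begin{problem}[CVaR Submodular Maximization~\cite{zt}]\label{prob}
Maximize $H(\cS,\tau)$ over $\cS\in\cI$ and $\tau\ge0$.
\end{problem}
For feasible $\cS$, the objective is non-increasing in $\tau$ beyond $\Gamma$.
We therefore fix an optimal pair $(\cS^\star,\tau^\star)$ with
$\tau^\star\in[0,\Gamma]$.

\section{Algorithm and Analysis}\label{sec:analysis}
\subsection{Sequential Greedy Algorithm}
SGA takes a grid spacing $\Delta\in(0,\Gamma]$ and a sample size $n_s$. We
include a parameter $\lambda\ge0$ in its last stage. The algorithm
of~\cite{zt} is the case $\lambda=0$.

\paragraph{Sampling}
Draw $n_s$ independent copies of $y$. Define $\hat H$ and $\hat g_\tau$ by
replacing $\E$ with $\hat\E$ in $H$ and $g_\tau$. They also
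satisfy Equation~\ref{eq:identity}.

\paragraph{Greedy runs}
For each $i=0,1,\dots,\lceil\Gamma/\Delta\rceil$, set $\tau_i=i\Delta$ and
build a basis $\cS_i^G$ greedily for $\hat H(\cdot,\tau_i)$, or equivalently
for $\hat g_{\tau_i}$.

\paragraph{Final selection}
Return as $(\cS^G,\tau^G)$ a pair $(\cS_i^G,\tau_i)$ with the largest score
$\hat H(\cS_i^G,\tau_i)+\lambda\tau_i$.

\subsection{Performance Analysis of SGA}
Let $c_f\in[0,1]$ bound the curvature of the normalized objective
$H(\cdot,\tau)-H(\emptyset,\tau)=g_\tau/\alpha$. In~\cite{zt} this bound is
used at every grid point. We need it only at
$\tau=\Delta\lfloor\tau^\star/\Delta\rfloor$. Define
\[
\kappa=\frac{c_f}{1+c_f}\Big(\frac1\alpha-1\Big).
\]

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and
\begin{equation}\label{eq:samples}
n_s\ge\frac{8\Gamma^2}{\alpha^2\epsilon^2}\ln\frac{4|\cX|^r}{\delta}.
\end{equation}
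With probability at least $1-\delta$, the output of SGA satisfies
\begin{align}
H(\cS^G,\tau^G)\ge{}&\frac1{1+c_f}\big(H(\cS^\star,\tau^\star)-\Delta\big)
\nonumber\\
&-\frac{c_f}{1+c_f}\,\bar\tau\Big(\frac1\alpha-1\Big)-\epsilon ,
\label{eq:main}
\end{align}
where
\begin{enumerate}
\item[(i)] $\bar\tau=\tau^\star$ if $\lambda=0$, and
\item[(ii)] $\bar\tau=\tau^G$ if $\lambda=\kappa$.
\end{enumerate}
SGA runs in time $O(\lceil\Gamma/\Delta\rceil|\cX|^2n_s)$, where drawing a
sample, evaluating $f$, and testing feasibility each have unit cost.
\end{theorem}

Theorem~1 of~\cite{zt} asserts Equation~\ref{eq:main} with $\lambda=0$,
$\bar\tau=\tau^G$, and $n_s=O(\frac{\Gamma^2}{\epsilon^2}\log\frac1\delta)$.
Our statement differs from it in two places.

\textit{The threshold:}
The combination $\lambda=0$, $\bar\tau=\tau^G$ is false
(Section~\ref{sec:threshold}). Part~(i) keeps the algorithm. It implies the
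printed inequality whenever $\tau^G\ge\tau^\star$ or $\kappa=0$, and it always
implies the version with $\bar\tau=\Gamma$ used in~\cite{ztconf}. Part~(ii)
keeps the printed inequality exactly, but the algorithm must be given $c_f$.
Its score is the sampled form of $H^b/(1+c_f)$, where $H^b$ is the upper bound
introduced in the proof in~\cite{zt}.\footnote{This selection rule, for
$c_f=1$, also occurs in a commented-out passage of the arXiv source
of~\cite{zt}.}

\textit{The number of samples:}
For a fixed matroid and risk level, and $\delta\le1/2$, the bound in
Equation~\ref{eq:samples} is
$O(\frac{\Gamma^2}{\epsilon^2}\log\frac1\delta)$, as in~\cite{zt}. The hidden
constant cannot be independent of either $\alpha$ or $|\cX|$
(Section~\ref{sec:samples}).

The proof of Theorem~\ref{thm:main} rests on the next lemma. By a
\emph{linear functional} we mean a fixed linear combination of the values of a
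set function.

\begin{lemma}\label{lem:exchange}
Fix a basis $\cB$. For every ordered basis $\sigma$, with underlying set $\cG$,
there is a linear functional $D_\sigma$ such that every polymatroid function
$g$ satisfies:
\begin{enumerate}
\item[(a)] if $g$ has curvature at most $c\in[0,1]$, then
$0\le D_\sigma(g)\le c\,g(\cG)$;
\item[(b)] if $\sigma$ is greedy for $g$, then
$g(\cB)\le g(\cG)+D_\sigma(g)$.
\end{enumerate}
\end{lemma}

Applying both parts to one function gives $g(\cB)\le(1+c)g(\cG)$. To prove the
theorem, we round $\tau^\star$ down to a grid point $t$, and apply (a) to $g_t$
and (b) to $\hat g_t$. By linearity, $D_\sigma(\hat g_t)$ is a sample mean with
expectation $D_\sigma(g_t)$. The sampling error therefore does not accumulate
over the $r$ greedy steps.

\section{Case Studies}\label{sec:cases}
The following instances justify the two corrections. They play no part in the
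proof of Theorem~\ref{thm:main}. Both have the form
$f(\cS,y)=\max_{s\in\cS}w_s(y)$ with $w_s\ge0$ and $f(\emptyset,y)=0$, which is
a polymatroid function for every $y$.

\subsection{The Returned Threshold}\label{sec:threshold}
Let $\cX=\{a,b,d\}$, and let a set be feasible unless it contains both $a$ and
$b$. This is a partition matroid. Let $y$ be uniform on $\{1,2,3,4\}$, and put
\[
\cY_a=\{1,2,3\},\qquad \cY_b=\{3,4\},\qquad \cY_d=\{1,2\}.
\]
Set $w_s(y)=9$ for $y\in\cY_s$ and $w_s(y)=1$ otherwise. Take $\alpha=1/5$,
$\Gamma=9$, $\Delta=1$, and $\epsilon=1/2$. The set $\{b,d\}$ always has
utility $9$, so $H(\cS^\star,\tau^\star)=9$.

Suppose that the sample frequencies $\hat p_1,\dots,\hat p_4$ all exceed $1/5$.
The probability of this event tends to one as $n_s\to\infty$. Then $\cY_a$ has
frequency above $3/5$, while $\cY_b$ and $\cY_d$ have frequency below $3/5$. At
every $\tau_i\ge2$ the greedy algorithm thus takes $a$ and then $d$, and
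\[
\hat H(\{a,d\},\tau_i)=\tau_i-5\hat p_4(\tau_i-1)<1 .
\]
At $\tau_i\in\{0,1\}$ every basis has $\hat H=H=\tau_i$. So SGA with
$\lambda=0$ returns $\tau^G=1$ and $H(\cS^G,\tau^G)=1$. With
$\bar\tau=\tau^G$, however, the right side of Equation~\ref{eq:main} is
\[
\frac{8-4c_f}{1+c_f}-\frac12\ge\frac32
\qquad\text{for every }c_f\in[0,1].
\]
The printed inequality fails whichever notion of curvature is used. The gap in
the proof in~\cite{zt} is that a lower bound on
$\max_iH^b(\cS_i^G,\tau_i)$ is applied at the index that maximizes
$H(\cS_i^G,\tau_i)$.

\subsection{The Number of Samples}\label{sec:samples}
Let the feasible sets be those of size at most one. Then we may take
$c_f=\kappa=0$, and the two selection rules coincide. Take $\alpha\le1/2$,
$\Gamma=1$, and $\Delta=\epsilon=1/8$. One safe element has constant weight
$1/2$. Each of $m\ge2$ risky elements independently has weight $0$ with
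probability $\alpha$ and weight $1$ otherwise. A risky element has $H=0$ at
every $\tau\in[0,1]$. The optimum is $1/2$, so Equation~\ref{eq:main} requires
the safe element to be returned.

If some risky element has weight $1$ in all samples, then it scores $1$ at
$\tau=1$. The safe element never scores more than $1/2$, so SGA returns a risky
one. When $n_s\le(\ln m)/(2\alpha)$ we have
$(1-\alpha)^{n_s}\ge e^{-2\alpha n_s}\ge1/m$, and this failure has probability
at least $1-(1-1/m)^m>1/2$. Thus more than $(\ln m)/(2\alpha)$ samples are
needed, even though $\Gamma$, $\epsilon$, and $\delta=1/2$ are constants.

\section{Conclusion and Discussion}\label{sec:conclusion}
We derived the corrected guarantee for SGA by rounding the optimal threshold
down and swapping greedy elements into an optimal basis. All the sets in the
argument are feasible, which is why curvature over the matroid suffices.

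The choice $\lambda=\kappa$ recovers the printed formula, but it should not be
read as an improvement of the algorithm. Among the pairs examined, the choice
$\lambda=0$ already gives the largest value of $\hat H$. We have also not
optimized the sample size. A gap remains between
Equation~\ref{eq:samples} and the lower bound of Section~\ref{sec:samples}.

\appendix[Proofs]

\noindent\textbf{Proof of Lemma~\ref{lem:trunc}:}
\begin{proof}
The function $\min\{g,\tau\}$ vanishes at $\emptyset$. Its gain from adding $s$
to $\cA$ is $\min\{g(s\mid\cA),(\tau-g(\cA))_+\}$. Both entries are
nonnegative and non-increasing in $\cA$.
\end{proof}

\vspace{5pt}\noindent\textbf{Proof of Lemma~\ref{lem:exchange}:}
\begin{proof}
Let $\sigma=(s_1,\dots,s_r)$ and $\cB_0=\cB$. Given a basis
$\cB_{j-1}\supseteq\cG_{j-1}$, augment $\cG_j$ to a basis $\cB_j$ using
elements of $\cB_{j-1}$. The set $\cA_j=\cB_j\setminus\{s_j\}$ has $r-1$
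elements and satisfies $\cG_{j-1}\subseteq\cA_j\subseteq\cB_{j-1}$. Hence
\[
\cB_{j-1}=\cA_j+b_j,\qquad \cB_j=\cA_j+s_j
\]
for some $b_j\notin\cA_j$, possibly equal to $s_j$. The process ends with
$\cB_r=\cG$ and does not involve $g$. Define
\[
D_\sigma(g)=\sum_{j=1}^r\big[g(s_j\mid\cG_{j-1})-g(s_j\mid\cA_j)\big].
\]

(a) Submodularity and Equation~\ref{eq:curv} give
\begin{align*}
g(s_j\mid\cG_{j-1})\ge g(s_j\mid\cA_j)&\ge(1-c)\,g(\{s_j\})\\
&\ge(1-c)\,g(s_j\mid\cG_{j-1}).
\end{align*}
So the $j$th term of $D_\sigma(g)$ lies between $0$ and
$c\,g(s_j\mid\cG_{j-1})$. These upper bounds sum to $c\,g(\cG)$.

(b) The element $b_j$ was available at step $j$, because $b_j\notin\cG_{j-1}$
and $\cG_{j-1}+b_j\subseteq\cB_{j-1}$. Therefore
$g(b_j\mid\cA_j)\le g(b_j\mid\cG_{j-1})\le g(s_j\mid\cG_{j-1})$. Summing
$g(\cB_{j-1})-g(\cB_j)$ over $j$ gives
\[
g(\cB)-g(\cG)=\sum_{j=1}^r\big[g(b_j\mid\cA_j)-g(s_j\mid\cA_j)\big]
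\le D_\sigma(g).\qedhere
\]
\end{proof}

\vspace{5pt}\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
\textbf{Approximation bound.}
Extend $\cS^\star$ to a basis $\cB$, and let $t$ be the grid point
$\Delta\lfloor\tau^\star/\Delta\rfloor$. Neither depends on the sample.
Enlarging $\cS$ or lowering $\tau$ cannot increase $(\tau-f(\cS,y))_+$, so
\begin{equation}\label{eq:round}
H(\cB,t)\ge H(\cS^\star,\tau^\star)-\Delta .
\end{equation}

Put $\eta=\alpha\epsilon/4$. Consider the random variables $f(\cS,y)$, one for
each basis $\cS$, and $D_\sigma(\min\{f(\cdot,y),t\})$, one for each ordered
basis $\sigma$. There are at most $2|\cX|^r$ of them. All lie in $[0,\Gamma]$,
the latter by Lemma~\ref{lem:trunc} and Lemma~\ref{lem:exchange}(a) with $c=1$.
By Equation~\ref{eq:samples} and a union bound, they all satisfy
Equation~\ref{eq:dkw} with probability at least $1-\delta$. On that event,
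since $D_\sigma$ is linear,
\begin{equation}\label{eq:good}
|\hat g_\tau(\cS)-g_\tau(\cS)|\le\eta,\qquad
|D_\sigma(\hat g_t)-D_\sigma(g_t)|\le\eta
\end{equation}
for all bases $\cS$, all $\tau\ge0$, and all $\sigma$.

Now let $\sigma$, with underlying set $\cG$, be the ordered basis that SGA
builds at threshold $t$. Both $g_t$ and $\hat g_t$ are polymatroid functions by
Lemma~\ref{lem:trunc}. Apply Lemma~\ref{lem:exchange}(b) to $\hat g_t$ and then
Lemma~\ref{lem:exchange}(a) to $g_t$, using Equation~\ref{eq:good} once in each
line:
\begin{align*}
g_t(\cB)&\le\hat g_t(\cG)+D_\sigma(\hat g_t)+\eta\\
&\le\hat g_t(\cG)+c_f\,g_t(\cG)+2\eta\\
&\le(1+c_f)\,\hat g_t(\cG)+3\eta .
\end{align*}
Substituting Equation~\ref{eq:identity} and dividing by $\alpha(1+c_f)$ yields
\[
\hat H(\cG,t)\ge\frac{H(\cB,t)}{1+c_f}-\kappa t-\frac{3\epsilon}4 .
\]
The returned pair scores at least as much as $(\cG,t)$. Its values under $H$
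and $\hat H$ differ by at most $\eta/\alpha=\epsilon/4$, by
Equation~\ref{eq:good}. Together with Equation~\ref{eq:round}, this gives
\[
H(\cS^G,\tau^G)\ge\frac{H(\cS^\star,\tau^\star)-\Delta}{1+c_f}
-\kappa t+\lambda(t-\tau^G)-\epsilon .
\]
Taking $\lambda=0$ and using $t\le\tau^\star$ proves (i). Taking
$\lambda=\kappa$ proves (ii).

\textbf{Computational time.}
There are $\lceil\Gamma/\Delta\rceil+1$ greedy runs. Each examines
$O(|\cX|^2)$ sets, at a cost of $O(n_s)$ per set. This dominates the sampling
and the final selection.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zt}
L.~Zhou and P.~Tokekar, ``Risk-aware submodular optimization for multi-robot
coordination,'' \emph{IEEE Trans. Robotics}, vol.~38, no.~5, pp.~3064--3084,
2022. Statements are cited from the arXiv version, arXiv:2003.10492.

\bibitem{ru}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional
value-at-risk,'' \emph{Journal of Risk}, vol.~2, pp.~21--41, 2000.

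\bibitem{maehara}
T.~Maehara, ``Risk averse submodular utility maximization,'' \emph{Operations
Research Letters}, vol.~43, no.~5, pp.~526--529, 2015.

\bibitem{oy}
N.~Ohsaka and Y.~Yoshida, ``Portfolio optimization for influence spread,'' in
\emph{Proc. International Conference on World Wide Web}, 2017.

\bibitem{wilder}
B.~Wilder, ``Risk-sensitive submodular optimization,'' in \emph{Proc. AAAI
Conference on Artificial Intelligence}, 2018.

\bibitem{ztconf}
L.~Zhou and P.~Tokekar, ``An approximation algorithm for risk-averse submodular
optimization,'' in \emph{Workshop on the Algorithmic Foundations of Robotics},
2018, arXiv:1807.09358.

\bibitem{cc}
M.~Conforti and G.~Cornu\'ejols, ``Submodular set functions, matroids and the
greedy algorithm: Tight worst-case bounds and some generalizations of the
Rado--Edmonds theorem,'' \emph{Discrete Applied Mathematics}, vol.~7, no.~3,
pp.~251--274, 1984.

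\bibitem{rv}
N.~Rajaraman and R.~Vaze, ``Submodular maximization under a matroid constraint:
Asking more from an old friend, the greedy algorithm,'' arXiv:1810.12861, 2018.

\bibitem{lcp}
Y.~Liu, E.~K.~P. Chong, and A.~Pezeshki, ``Improved bounds for the greedy
strategy in optimization problems with curvature,'' arXiv:1705.04195, 2017.

\bibitem{sakaue}
S.~Sakaue, ``On maximizing a monotone $k$-submodular function subject to a
matroid constraint,'' arXiv:1607.07957, 2016.

\bibitem{fz}
M.~Feldman and R.~Zenklusen, ``The submodular secretary problem goes linear,''
arXiv:1507.08384, 2015.

\bibitem{mo}
T.~Matsuoka and N.~Ohsaka, ``Maximization of monotone $k$-submodular functions
with bounded curvature and non-$k$-submodular functions,'' in \emph{Proc. Asian
Conference on Machine Learning}, PMLR vol.~157, pp.~1707--1722, 2021.

\bibitem{massart}
P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz
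inequality,'' \emph{Annals of Probability}, vol.~18, no.~3, pp.~1269--1283,
1990.
\end{thebibliography}

\end{document}
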